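\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The Adversarial Linear Bandit\\with Finitely Many Unknown Reward Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the price of bandit information in online linear optimization when an adaptive adversary uses at most $K$ distinct reward vectors, none of them known to the decision maker. If the vectors were known, a tiny perturbation of the action would identify the current one and there would be no price. Without any restriction, the regret in dimension $d$ is of order $d\sqrt T$. We prove that for every $K$ and every horizon $T\ge d^5$, the worst-case minimax regret over convex action sets is $\sqrt{\min\{d,K\}T}+d\sqrt{\min\{T,dK\}}$, up to logarithmic factors. For the Euclidean ball with affine rewards we determine the minimax regret, to the same accuracy, for all $d$, $K$ and $T$. There, once $T\ge dK$, the term added to the full-information rate passes through three regimes: $d\sqrt K$, then $K$, then $d^{3/2}\sqrt K$.
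\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
At each time $t=1,\dots,T$, a decision maker selects an action $a_t$ from a convex body $\A\subset\mathbb R^d$. An adversary simultaneously selects a reward vector $(\gamma_t,\theta_t)\in\mathbb R\times\mathbb R^d$. The decision maker earns the number
\begin{equation}\label{eq:reward}
r_t=f_t(a_t),\qquad f_t(a)=\gamma_t+\ip{a}{\theta_t},
\end{equation}
and sees nothing else. This is the linear bandit on the set $\{1\}\times\A$. We restrict the adversary in one way: the sequence $f_1,\dots,f_T$ may contain at most $K$ distinct functions. These functions are not disclosed, and the adversary may invent them during the game.

As an example, consider a transmitter that divides its time among several frequency bands and is told only its total rate. A jammer switches among a limited number of interference patterns, for which the transmitter has no catalogue. How much does the transmitter lose by not seeing the rate of each band?

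\subsection{Discussion}
Dani, Hayes and Kakade \cite{DHK} introduced the \emph{price of bandit information}, the ratio between the best regret under the feedback \eqref{eq:reward} and the best regret when $f_t$ is revealed. In the worst case over action sets these regrets are $d\sqrt T$ and $\sqrt{dT}$, up to logarithmic factors \cite{DHK,BCK,Shamir}. The upper bound also holds against adaptive adversaries \cite{ZL}. On the Euclidean ball with offsets $\gamma_t$ the two regrets are $d\sqrt T$ and $\sqrt T$, so the price can be as large as $d$ \cite{Shamir}. Without offsets the ball is easier \cite{BCK,Mayo}. The case of i.i.d.\ reward vectors is studied in \cite{Ezer}.

The price disappears when the reward vectors belong to a \emph{known} finite set. Shamir \cite[Sec.~5]{Shamir} showed this by writing a code into the low-order digits of the action, and concluded that finitely supported rewards are unsuitable for lower bounds on continuous domains. Yemini, Leshem and Somekh-Baruch \cite{YLS} recover the hidden state of a restless Markov bandit by drawing the action from a small ball around the intended one. The candidate vectors then give distinct rewards with probability one. Their argument is the starting point of this work. Unlike a digit code, a random perturbation does not have to be designed for the candidates, so the candidates can be built from the data.

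Finitely many unknown linear functions also appear in mixtures of linear regressions with queries \cite{KMMP} and in bandits with latent mixtures \cite{GMZ}. Those models draw the active component at random from a fixed collection, and they do not bound the regret against an adversary. To our knowledge, the price of bandit information for a finite but unknown set has remained undetermined, with no general upper bound better than the unrestricted one. The question arises directly from \cite{Shamir} and \cite{YLS}, although neither paper poses it.

\textit{Contributions:} We answer this question with upper and lower bounds that match up to logarithmic factors. First, the reward function can be recovered exactly at all but $(d+1)K$ times. Hence bandit feedback adds a term that does not grow with the horizon. Second, for $K\ge d^3$ each distinct function costs as much as $d$ steps of an unrestricted bandit problem. Over long horizons the worst-case price is therefore polylogarithmic for $K\le T/d^2$, and it is already maximal at $K=T/d$. Third, on the ball we obtain the minimax regret in the entire parameter range. The main new ingredient is the lower bound, in which informative rewards are disguised as repetitions of decoy functions whose frequencies form a geometric sequence.

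\section{Model Formulation}
The action set $\A\subset\mathbb R^d$ is compact and convex, with nonempty interior. Each $f_t$ is affine and satisfies $|f_t|\le1$ on $\A$. Both sides may randomize. The adversary may use all past actions, but $a_t$ and $f_t$ are conditionally independent given the past. As in \cite{Shamir,YLS}, rewards are observed exactly. We assume $2\le K\le T$.

\begin{definition}[$K$-Adversary]
A $K$-adversary is an adversary for which $|\{f_1,\dots,f_T\}|\le K$ in every play of the game.
\end{definition}

\begin{definition}[Minimax Regret]
The regret and the minimax regret are
\[
R(T)=\max_{u\in\A}\sum_{t=1}^T\big[f_t(u)-f_t(a_t)\big],\qquad
R^*(\A,K,T)=\inf\sup E[R(T)].
\]
The infimum is over decision makers that know $\A$, $K$ and $T$, and the supremum is over $K$-adversaries.
\end{definition}

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball in $\mathbb R^d$, and $\tilde a=(1,a)$. We set
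\[
U=\min\{T,(d+1)K\},\qquad L=\log(3dT).
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde\Theta$ hides powers of $L$. In the upper bounds, $E_t$ is the expectation given $f_t$ and everything before time $t$.

\section{Reward Recovery and Exponential Weights for the Linear Bandit with Unknown Reward Vectors}
Algorithm 1 combines two kinds of updates. It uses the reward function itself when that function can be recovered, and an estimate otherwise.

\subsection{The Motivation for Algorithm 1}
Call time $t$ a \emph{probe} if the decision maker elects to draw $a_t$ from a distribution with a density. Consider any $d+1$ probes before time $t$ whose actions are affinely independent. Exactly one affine function interpolates their pairs $(a_s,r_s)$. Let $\mathcal C_t$ be the finite set of all these interpolants. A probe $t$ is \emph{recovered} if $g(a_t)=r_t$ for some $g\in\mathcal C_t$.

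Most members of $\mathcal C_t$ mix observations of different functions and are meaningless. The genericity argument of \cite{YLS} shows that they do no harm. Forming candidates from minimal subsets of the data is an idea from robust fitting \cite{FB}.

\begin{lemma}\label{lem:recover}
Against any $K$-adversary, the following holds with probability one. A probe $t$ is recovered if and only if $f_t\in\mathcal C_t$, and then $f_t$ is the only $g\in\mathcal C_t$ with $g(a_t)=r_t$. At most $U$ probes are not recovered.
\end{lemma}
\begin{proof}
Condition on the past, on $f_t$, and on the decision to probe. Each $g\in\mathcal C_t\setminus\{f_t\}$ agrees with $f_t$ only on a Lebesgue null set, which $a_t$ avoids almost surely. This proves the first claim.

Almost surely a probe also avoids the affine hull of every set of at most $d$ earlier actions. Hence any $d+1$ probes are affinely independent. A function that has occurred at $d+1$ probes therefore belongs to all later sets $\mathcal C_t$. So each function accounts for at most $d+1$ unrecovered probes.
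\end{proof}

Lemma \ref{lem:recover} gives a reduction to full information at once.

\begin{proposition}\label{prop:blackbox}
Suppose that a deterministic full-information algorithm on $\A$ has regret at most $R_0$ on every sequence of length at most $T$ with at most $K$ distinct functions. Then $R^*(\A,K,T)\le R_0+2U+1$.
\end{proposition}
\begin{proof}
Let $x_t$ be the current recommendation of the algorithm. Play $a_t=(1-\frac1{2T})x_t+\frac1{2T}y_t$ with $y_t$ uniform on $\A$, and pass $f_t$ to the algorithm only when $t$ is recovered. The perturbations cost at most $1$ in total, and each unrecovered time costs at most $2$.
\end{proof}

\subsection{Estimation of the Unrecovered Rewards}
When $K$ is large, discarding $U$ observations is wasteful. The decision maker does not know in advance which times will be recovered. However, by Lemma \ref{lem:recover} this is decided before $a_t$ is drawn, so an estimate that is used only at unrecovered times remains unbiased.

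\medskip\noindent\textbf{Algorithm 1.} Fix $\eta\in(0,1/4]$ and set $w_1\equiv1$ on $\A$. At each time $t$:
\begin{enumerate}
\item Draw $a_t$ from the distribution $P_t$ on $\A$ with density proportional to $w_t$, and observe $r_t$.
\item If $t$ is recovered, set $\psi_t(u)=e^{\eta f_t(u)}$.
\item Otherwise let $\Sigma_t=\int\tilde u\tilde u^\top dP_t(u)$, and set
\[
x_t(u)=\eta r_t\,\tilde u^\top\Sigma_t^{-1}\tilde a_t,\qquad
b_t(u)=2\eta^2\,\tilde u^\top\Sigma_t^{-1}\tilde u,\qquad
\psi_t=1+b_t+x_t+\frac{x_t^2}{1+b_t}.
\]
\item Set $w_{t+1}=w_t\psi_t$.
\end{enumerate}
\medskip

The weights stay positive, so $\Sigma_t$ is invertible and every time is a probe. The estimate $x_t$ is that of \cite{DHK}, and bonuses such as $b_t$ appear in \cite{Bartlett,ZL}. Replacing the exponential by a quadratic follows Catoni \cite{Catoni}. It removes the need for forced exploration, whose cost would be paid at all $T$ times.

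\begin{lemma}\label{lem:step}
Let $I_t$ be the indicator of $f_t\notin\mathcal C_t$. For every $t$ and every $u\in\A$,
\[
E_t\log\int\psi_t\,dP_t\le\eta E_tf_t(a_t)+\eta^2\big(1+3(d+1)I_t\big),
\qquad
E_t\frac{e^{\eta f_t(u)}}{\psi_t(u)}\le1 .
\]
\end{lemma}
The proof is in Appendix \ref{app:step}.

\subsection{Main Theorems - The Minimax Regret}
\begin{theorem}\label{thm:general}
For every convex body $\A\subset\mathbb R^d$,
\begin{equation}\label{eq:upper}
R^*(\A,K,T)\le C\min\Big\{\sqrt{\log T}\,\big(\sqrt{dT}+d\sqrt U\big),\ \sqrt{KT}+U\Big\}.
\end{equation}
If $T\ge d^5$ or $K\ge d^3$, then
\begin{equation}\label{eq:minimax}
\sup_{\A}R^*(\A,K,T)=\tilde\Theta\Big(\sqrt{\min\{d,K\}\,T}+d\sqrt U\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ball}
For all $d\ge1$ and $2\le K\le T$,
\[
R^*(\B,K,T)=\tilde\Theta\Big(\sqrt T+\min\big\{T,\ d\sqrt U,\ K+\sqrt{dU}\big\}\Big).
\]
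\end{theorem}

The first term of \eqref{eq:minimax} is the worst-case full-information rate. Thus for $T\ge d^5$ and $K\ge d$, the ratio of the two worst-case regrets is $\tilde\Theta(\min\{\sqrt d,\,1+d\sqrt{K/T}\})$. When $T\ge dK$, Theorem \ref{thm:ball} reads
\[
R^*(\B,K,T)=
\begin{cases}
\tilde\Theta\big(\sqrt T+d\sqrt K\big), & K\le d^2,\\
\tilde\Theta\big(\sqrt T+K\big), & d^2\le K\le d^3,\\
\tilde\Theta\big(\sqrt T+d^{3/2}\sqrt K\big), & K\ge d^3.
\end{cases}
\]
The next two sections prove the upper and the lower bounds. Appendix \ref{app:combine} assembles them.

\section{Proof of the Upper Bounds}
\subsection{Regret of Algorithm 1}
Let $du$ be the uniform probability measure on $\A$. Put $F=\sum_tf_t$ and $Z=e^{\eta F}/w_{T+1}$, and let $u^*$ maximize $F$. The set $(1-1/T)u^*+\A/T$ has measure $T^{-d}$, and $F\ge F(u^*)-2$ on it. By the Cauchy--Schwarz inequality,
\[
T^{-2d}e^{\eta(F(u^*)-2)}\le\Big(\int e^{\eta F/2}du\Big)^2\le\int w_{T+1}\,du\int Z\,du .
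\]
The second part of Lemma \ref{lem:step} gives $EZ(u)\le1$ for each $u$, so $E\log\int Z\,du\le0$. Moreover, $\log\int w_{T+1}du=\sum_t\log\int\psi_t\,dP_t$ and $\sum_tI_t\le U$. We take logarithms and expectations and apply the first part of the lemma:
\[
E[R(T)]\le2+\frac{2d\log T}{\eta}+\eta W,\qquad W=T+3(d+1)U .
\]
If $\sqrt{2d\log T/W}\le1/4$, this choice of $\eta$ gives the first bound in \eqref{eq:upper}. Otherwise $\sqrt{2dW\log T}>W/4\ge T/4$, and that bound follows from $R(T)\le2T$.

\subsection{Regret When There Are Few Reward Vectors}
For the second bound in \eqref{eq:upper} we supply an algorithm to Proposition \ref{prop:blackbox}. Let $h_t=f_t-f_t^2/(2\eta)$ if $f_t$ occurs for the first time, and $h_t=f_t$ otherwise. Let $x_t$ maximize $\sum_{s<t}h_s$ over $\A$. The usual induction \cite{KV} gives $\sum_th_t(x_{t+1})\ge\sum_th_t(u)$ for all $u\in\A$. Hence
\[
\sum_tf_t(x_{t+1})\ge\sum_tf_t(u)-K/(2\eta).
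\]
Put $\delta=f_t(x_{t+1})-f_t(x_t)\le2$. If $f_t$ has occurred before, then both $\sum_{s<t}h_s$ and $\sum_{s\le t}h_s$ equal a concave function minus $f_t^2/(2\eta)$. Each of these sums is therefore larger at its own maximizer than at the other one by at least $\delta^2/(2\eta)$. Adding the two inequalities gives $\delta\ge\delta^2/\eta$, so $\delta\le\eta$.

The regret is thus at most $K/(2\eta)+\eta T+2K$. With $\eta=\sqrt{K/(2T)}$ we obtain $R_0=\sqrt{2KT}+2K$. Since $K\le U$, this completes the proof of \eqref{eq:upper}.

\subsection{Regret on the Ball}
On the ball, a function becomes useful long before it can be recovered. Once its value at a reference point is known, one more observation near that point gives a directional derivative, as with two-point feedback \cite{ADX}. We first describe a routine whose reference point is the origin, and then show how to move the reference point.

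\medskip\noindent\textbf{The local routine.} The routine keeps a set $\mathcal O$ of offsets, initially empty, and produces estimates $\hat\theta_t$. At each time it makes one of three moves, each with probability $1/3$.
\begin{itemize}
\item \emph{Exploit:} play the current iterate $x_t$ of projected online gradient ascent on $\B$, run from the origin on $\hat\theta_1,\dots,\hat\theta_{t-1}$. Set $\hat\theta_t=0$.
\item \emph{Mark:} play the origin and add $r_t=\gamma_t$ to $\mathcal O$. Set $\hat\theta_t=0$.
\item \emph{Probe:} play $\delta_ty_t$ with $y_t$ uniform on $\B$. Set $\hat\theta_t=3\theta_t$ if $t$ is recovered, and $\hat\theta_t=3(d+2)\chi_t(r_t)y_t/\delta_t$ otherwise.
\end{itemize}
In Version I, $\delta_t=1$, $\chi_t(r)=r$ and $\kappa=1$.

In Version II, $\delta_t$ is the largest number in $(0,1]$ for which distinct elements of $\mathcal O$ are at least $4\delta_t$ apart, and $\kappa=\min\{1,\sqrt{8L/d}\}$. For each $o\in\mathcal O$, the function $\chi_t(r)$ equals $r-o$ when $|r-o|\le\kappa\delta_t$, and it returns linearly to zero at $|r-o|=2\kappa\delta_t$. It vanishes elsewhere. Thus $\chi_t$ is $1$-Lipschitz and $|\chi_t|\le\kappa\delta_t$.

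In both versions the step size is $Q^{-1/2}$, where $Q=9T+9(d+2)^2\kappa^2U$.

\begin{lemma}\label{lem:local}
For a large enough $C$, let $\rho=CL^{3/2}(\sqrt T+d\sqrt U)$ in Version I and $\rho=CL^{3/2}(\sqrt T+K+\sqrt{dU})$ in Version II. Put $S_n=\sum_{t\le n}\theta_t$ and $\hat S_n=\sum_{t\le n}\hat\theta_t$. Against any $K$-adversary, $\|\hat\theta_t\|\le\rho$ almost surely. With probability at least $1-T^{-2}$, for all $n\le T$,
\begin{equation}\label{eq:local}
\|\hat S_n-S_n\|\le\rho,\qquad\sum_{t\le n}\ip{a_t}{\theta_t}\ge\tfrac13\|\hat S_n\|-\rho .
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:local}. The routine earns only a third of the possible improvement over its reference point, and each change of reference point costs another $\rho$. We let the former pay for the latter. We use the barrier geometry of \cite{AHR} and a linear bonus in the spirit of \cite{LLWZ,ZL}. Paying for restarts with negative regret is also a feature of \cite{BLE}.

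\begin{proposition}\label{prop:ball}
For either value of $\rho$ in Lemma \ref{lem:local}, $R^*(\B,K,T)\le C\rho L$.
\end{proposition}
\begin{proof}
\emph{Geometry.} Let $\Phi(u)=-\frac12\log(1-\|u\|^2)$ and $D(u,z)=\Phi(u)-\Phi(z)-\ip{\nabla\Phi(z)}{u-z}$. The map $\nabla\Phi(z)=z/(1-\|z\|^2)$ is a bijection from the open ball onto $\mathbb R^d$. For $\|z\|<1$, define the positive definite matrix $H_z$ by
\[
H_z^{-2}=\frac{I}{1-\|z\|^2}+\frac{zz^\top}{(1-\|z\|^2)^2}.
\]
Then $H_z\nabla\Phi(z)=z$. For $u=z+H_zy$, direct expansion gives
\begin{equation}\label{eq:lorentz}
1-\ip zy=\frac{1-\ip zu}{1-\|z\|^2},\qquad
(1-\ip zy)^2-\|y\|^2=\frac{1-\|u\|^2}{1-\|z\|^2}.
\end{equation}
Consequently $\|y\|\le1/2$ implies $u\in\B$, and $u\in\B$ implies $\|y\|\le1-\ip zy$.

Let $\omega(x)=-x-\log(1-x)$, so that $\omega(x)\ge|x|-\log(1+|x|)\ge0$ for $x<1$. If $\|u\|<1$, then \eqref{eq:lorentz} yields
\[
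D(u,z)=\tfrac12\omega\big(\ip zy+\|y\|\big)+\tfrac12\omega\big(\ip zy-\|y\|\big)\ge\tfrac12\big(\|y\|-\log(1+\|y\|)\big).
\]
Suppose that $\nabla\Phi(z')=\nabla\Phi(z)+g$ and $\zeta=\|H_zg\|\le1/4$. Then
\begin{equation}\label{eq:stab}
D(z,z')=\ip g{z'-z}-D(z',z)\le\sup_{x\ge0}\Big\{\zeta x-\tfrac12\big(x-\log(1+x)\big)\Big\}=\tfrac12\omega(2\zeta)\le2\zeta^2 .
\end{equation}

\emph{Algorithm.} Play proceeds in rounds. Each round has a center $z$, and the first center is the origin. In a round we run a fresh copy of the local routine, and when it asks for $v\in\B$ we play $z+\frac12H_zv\in\B$. In the coordinates $v$ the routine faces a $K$-adversary. The round ends as soon as its sum $\hat S$ satisfies $\|\hat S\|\ge12\rho$, so always $\|\hat S\|\le13\rho$. With $\Lambda=1600\rho$, the next center $z'$ is given by
\[
\nabla\Phi(z')=\nabla\Phi(z)+g,\qquad g=2H_z^{-1}(\hat S-\rho z)/\Lambda .
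\]

\emph{Regret.} There are at most $T$ rounds, so \eqref{eq:local} holds in all of them with probability at least $1-1/T$. Work on this event. Fix $u$ with $\|u\|<1$, and in a given round write $u=z+\frac12H_zv$. Then $\|v\|\le2-\ip zv$. By \eqref{eq:local}, the regret of the round against $u$ is at most
\begin{align*}
\ip v{\hat S}+\rho\|v\|-\tfrac13\|\hat S\|+\rho
&\le\Lambda\ip g{u-z}+3\rho-\tfrac13\|\hat S\|\\
&=\Lambda\big[D(u,z)-D(u,z')+D(z,z')\big]+3\rho-\tfrac13\|\hat S\|.
\end{align*}
Since $\|H_zg\|\le28/1600$, inequality \eqref{eq:stab} gives $\Lambda D(z,z')\le\rho$. In every round except possibly the last, $\frac13\|\hat S\|\ge4\rho$. Summing over the rounds bounds the regret against $u$ by $\Lambda\Phi(u)+4\rho$.

Take $u=(1-1/T)u^*$, where $u^*$ is the best action. This costs at most $2$ and gives $\Phi(u)\le\frac12\log T$. The failure event adds at most $2$ to the expected regret.
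\end{proof}

\section{Proof of the Lower Bounds}
An adversary can create regret in three ways:
\begin{itemize}
\item by giving known functions unpredictable signs;
\item by repeating functions that take $d$ observations each to learn;
\item by hiding functions that occur only once among repeated decoys.
\end{itemize}
In each case we exhibit one randomized adversary that works against all decision makers. It therefore suffices to consider deterministic decision makers.

\subsection{Regret Caused by Unpredictable Signs}
\begin{proposition}\label{prop:signs}
$R^*([-1,1]^d,K,T)\ge c\sqrt{\min\{d,K\}T}$ and $R^*(\B,K,T)\ge c\sqrt T$.
\end{proposition}
\begin{proof}
This is the standard full-information argument. On the cube, cycle through $k=\min\{d,\lfloor K/2\rfloor\}$ coordinates, and let $f_t$ be the current coordinate times an independent fair sign. The expected reward is zero. By Khintchine's inequality, the best vertex earns at least $ck\sqrt{\lfloor T/k\rfloor}$ in expectation. On the ball take $k=1$.
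\end{proof}

\subsection{Regret Caused by Learning the Reward Vectors}
\begin{proposition}\label{prop:learn}
$R^*(\B,K,T)\ge c\min\{T,\sqrt{dU}\}$.
\end{proposition}
\begin{proof}
For $d<4$ use Proposition \ref{prop:signs}. Otherwise let $n=\min\{T,\lfloor d(K-1)/4\rfloor\}\ge U/32$ and $k=\lceil4n/d\rceil\le K-1$. Draw $g_1,\dots,g_k$ independently and uniformly from the unit sphere, and put $G=\sum_ig_i$. For $t\le n$ let $f_t(a)=\ip a{g_{i_t}}$, with independent uniform indices $i_t$. For $t>n$ let $f_t=0$.

After time $t$, reveal $i_t$ together with the coordinate of $g_{i_t}$ along one new unit vector, unless $g_{i_t}$ is already fully revealed. Choose this vector orthogonal to those used earlier for the same index, and so that together they span a space containing $a_t$. This information determines $r_t$.

By rotation invariance, each revealed coordinate has conditional mean zero and, given the index sequence, second moment $1/d$. The conditional mean of $G$ is the sum of the revealed components. It is a martingale with second moment at most $n/d\le k/4$. Hence $E\ip{a_t}G\le\sqrt k/2$.

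On the other hand, $E\|G\|^2=k$ and $E\|G\|^4\le3k^2$, so $E\|G\|\ge\sqrt{k/3}$ by H\"older's inequality. The expected regret against $G/\|G\|$ is therefore at least
\[
\frac nk\Big(\frac1{\sqrt3}-\frac12\Big)\sqrt k\ \ge\ c\min\{n,\sqrt{dn}\}.
\]
It remains to note that $n\ge U/32$ and $\min\{U,\sqrt{dU}\}=\min\{T,\sqrt{dU}\}$.
\end{proof}

\subsection{Regret Caused by Decoys}
\begin{proposition}\label{prop:decoy}
There is an absolute constant $C_0$ with the following property. Let $J\ge0$ and $N$ be integers, put $m=2^J$, and suppose that
\[
m\le d,\qquad N\ge C_0md^2L^2,\qquad4mN\le T,\qquad C_0LN\le K .
\]
Then $R^*(\B,K,T)\ge c\,d\sqrt{mN/L}$. The same holds with $L$ replaced by any larger number.
\end{proposition}

The idea is as follows. About $N$ rewards, the signals, carry information on a hidden vector $\mu$. At level $j$, decoys are $2^j$ times as frequent as signals, and each decoy occurs on the order of $2^j$ times. The decision maker can thus predict it in only a fraction $2^j/d$ of the directions. Where level $j$ has been explained away, level $j-1$ still dilutes the signals by a factor of about $2^j$. Each level therefore lets through only a fraction $1/d$ of the information.

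\subsubsection{The adversary}
Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $\varphi=0$ elsewhere. This is a continuously differentiable probability density with $\varphi\le1$ and $(\varphi')^2\le\pi^2\varphi$. Its Fisher information is $\pi^2$. If $\xi\sim\varphi$, then $E|\xi|=\frac12-\frac2{\pi^2}$ and $E\xi^2=\frac13-\frac2{\pi^2}$. Set
\[
p=\frac1{4m},\quad n=\frac Np,\quad q_0=\frac1{512},\quad M=\frac{8N}{q_0},\quad
s^2=\frac1{16dL},\quad\tau=c_1\sqrt{\frac{dm}{NL}},
\]
where $c_1\le1$ is an absolute constant fixed below, independently of $C_0$. The coordinates of $\mu/\tau$ are i.i.d.\ with density $\varphi$. Note that $\|\mu\|\le\tau\sqrt d\le1$.

There are $M$ \emph{labels} at each level $j=1,\dots,J$. Label $k$ holds a decoy $F_k(a)=o_k+\ip a{g_k}$. Initially $o_k$ is uniform on $[-3,3]$ and $g_k\sim\mathcal N(0,s^2I)$, all independently. At each time $t\le n$ the adversary chooses
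\begin{itemize}
\item with probability $p$, a \emph{signal} $f_t(a)=\xi_t+\ip a\mu$, with a fresh $\xi_t\sim\varphi$;
\item with probability $2^{j-1}p/M$ each, $f_t=F_k$ or $f_t=-F_k$, for every level $j$ and every label $k$ at that level;
\item with the remaining probability, $f_t=0$.
\end{itemize}
After time $n$ it plays zero. Boundedness and the budget $K$ are enforced at the end of the proof.

We reveal all offsets $o_k$ at the start. After each time the adversary makes an \emph{announcement} that determines $r_t$. For $f_t=0$ it announces ``zero''. For $f_t=\pm F_k$ it announces $(k,\pm,F_k(a_t))$. The \emph{record} $\mathcal H_t$ consists of the offsets and the announcements up to time $t$. We allow $a_t$ to be any function of $\mathcal H_{t-1}$.

To describe the announcement of a signal, we define the following functions of $\mathcal H_{t-1}$.
\begin{itemize}
\item $P_k$ is the orthogonal projection onto the span of the actions at which label $k$ was announced.
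\item $G_k$ is the law $\mathcal N(0,s^2I)$ conditioned on the values announced for $k$. It is Gaussian with covariance $s^2(I-P_k)$.
\item $q_k$ is the density of $o_k+\ip{a_t}g$ for $g\sim G_k$ if $P_ka_t\ne a_t$, and $q_k=0$ otherwise.
\item $q^{(j)}$ is the average of $q_k$ over the labels of level $j$, and $q^{(0)}=0$.
\item $j(r)$ is the largest $j$ with $q^{(j)}(r)\ge q_0$, and $j(r)=0$ if there is none.
\end{itemize}
Suppose that a signal yields the reward $r$. If $j(r)=0$, the adversary announces (``signal'', $r$). Otherwise it \emph{disguises} the signal. It draws a label $k$ from level $j(r)$ with probability proportional to $q_k(r)$, and announces $(k,+,r)$. It then replaces $g_k$ by a fresh sample from $G_k$ conditioned on $o_k+\ip{a_t}g=r$. The new decoy agrees with all announcements for its label. This is the only step that uses adaptivity.

\begin{lemma}\label{lem:disguise}
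(i) Given $\mu$ and the record, the current vectors $g_k$ are independent with laws $G_k$.
(ii) Given the entire past, including all hidden variables, a fixed label has its vector replaced at time $t$ with probability at most $1/(8n)$.
(iii) The probability that some label ever holds a vector of norm greater than $1$ is at most $2JMT^{-8}$.
\end{lemma}

Call label $k$ \emph{near} at time $t$ if $\|a_t-P_ka_t\|\le m^{-1/2}$. Let $\nu_{t,j}$ be the fraction of labels at level $j$ that are near. Let $\beta_{t,j}$ be the Lebesgue measure of $\{r\in[-2,2]:q^{(j)}(r)<q_0\}$. The next lemma says that gaps in the density of a level can only come from near labels.

\begin{lemma}\label{lem:gaps}
For each $t\le n$, with probability at least $1-1/m$, we have $\beta_{t,j}\le256\,\nu_{t,j}$ for all $1\le j\le J$.
\end{lemma}
Both lemmas are proved in Appendix \ref{app:decoy}.

\subsubsection{The information in one announcement}
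Call an announcement \emph{relevant} if it is (``signal'', $r$), or if it is $(k,+,r)$ with $k$ at level $j(r)$ and $P_ka_t\neq a_t$. Condition on $\mu$ and $\mathcal H_{t-1}$. By Lemma \ref{lem:disguise}(i), the law of the announcement restricted to the irrelevant outcomes does not depend on $\mu$. On the relevant outcomes, the value $r$ has the sub-probability density
\[
\ell_t(r;\mu)=p\,\varphi(r-\ip{a_t}\mu)+2^{j(r)-1}p\,q^{(j(r))}(r).
\]
Given $r$, the label has probability proportional to $q_k(r)$, whether it is genuine or disguised. Let $\ell_0$ be the prior density of $\mu$. The joint density of $(\mu,\mathcal H_n)$ is then
\begin{equation}\label{eq:joint}
\ell(\mu,\mathcal H_n)=\ell_0(\mu)\prod_{t\text{ relevant}}\ell_t(r_t;\mu),
\end{equation}
with respect to Lebesgue measure times a measure on records that does not depend on $\mu$.

Let $\sigma_t=\nabla_\mu\log\ell_t(r_t;\mu)$ at relevant times, and $\sigma_t=0$ at other times. Given $\mu$ and $\mathcal H_{t-1}$, the vector $\sigma_t$ has mean zero, because $\int\varphi'=0$. Its second moment matrix is $\iota_t\,a_ta_t^\top$, where
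\begin{equation}\label{eq:fisher}
\iota_t=\int\frac{p^2\varphi'(r-\ip{a_t}\mu)^2}{\ell_t(r;\mu)}\,dr
\le Cp\int_{-2}^22^{-j(r)}dr
\le Cp\Big(\frac4m+\sum_{j=1}^J2^{1-j}\beta_{t,j}\Big).
\end{equation}
The first inequality uses $(\varphi')^2\le\pi^2\varphi$ where $j(r)=0$, and $q^{(j(r))}(r)\ge q_0$ elsewhere. The second holds because $j(r)=j-1<J$ implies $q^{(j)}(r)<q_0$. In particular, $\iota_t\le Cp$ always.

\subsubsection{Removing a small subspace}
The decision maker can make most labels near by concentrating on a few directions. We remove those directions as they appear. Using the projections available before time $t$, put
\[
\Gamma_t=\sum_{j=1}^J\frac{2^{-j}}M\sum_{k\text{ at level }j}P_k .
\]
These matrices increase with $t$. The expected number of announcements at level $j$ is at most $(2^j+1)N$. Hence $E\tr\Gamma_n\le2JN/M\le J\le2L$.

Let $\lambda=200L/d$ and $V_0=\{0\}$. To obtain $V_t$ from $V_{t-1}$, keep adjoining a unit vector $y$ that is orthogonal to the current subspace and satisfies $y^\top\Gamma_ty>\lambda$, until no such vector exists. The adjoined vectors are orthonormal, so $\lambda\dim V_n\le\tr\Gamma_n$. Let $\Pi_t$ be the projection onto $V_t^\perp$. It is determined by $\mathcal H_{t-1}$, and
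\begin{equation}\label{eq:trace}
E\tr\Pi_n\ge0.99\,d .
\end{equation}

Put $\alpha=\|\Pi_ta_t\|$. Suppose first that $\alpha\ge2m^{-1/2}$, and let $y=\Pi_ta_t/\alpha$. Every near label satisfies $\alpha=\ip y{a_t}\le\|P_ky\|+m^{-1/2}$, and hence $\|P_ky\|\ge\alpha/2$. It follows that
\[
\alpha^2\sum_j2^{-j}\nu_{t,j}\le4y^\top\Gamma_ty\le4\lambda .
\]
If $\alpha<2m^{-1/2}$, the left side is at most $4/m$. We combine these two cases with \eqref{eq:fisher} and Lemma \ref{lem:gaps}, and use $\iota_t\le Cp$ on the exceptional event of that lemma. Since $m\le d$,
\[
E\|\Pi_t\sigma_t\|^2=E[\alpha^2\iota_t]\le Cp\,(1/m+\lambda)\le CpL/m .
\]
Let $Z_t=\sigma_1+\dots+\sigma_t$. The projections are predictable and their ranges decrease. Therefore
\[
E\|\Pi_tZ_t\|^2=E\|\Pi_tZ_{t-1}\|^2+E\|\Pi_t\sigma_t\|^2\le E\|\Pi_{t-1}Z_{t-1}\|^2+CpL/m .
\]
Summing over $t$ and choosing $c_1$ small enough gives
\begin{equation}\label{eq:score}
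E\|\Pi_nZ_n\|^2\le CNL/m\le10^{-4}\pi^2d/\tau^2 .
\end{equation}

\subsubsection{From information to regret}
We follow the proof of the van Trees inequality \cite{GL}, with a projection that depends on the record. Let $\hat\mu=E[\mu\mid\mathcal H_n]$. For a fixed record, the density \eqref{eq:joint} is continuously differentiable and compactly supported in $\mu$. Its gradient vanishes wherever it does. Integration by parts in $\mu$ gives
\[
E\tr\Pi_n=E\ip{\hat\mu-\mu}{\Pi_n\big(Z_n+\nabla\log\ell_0(\mu)\big)} .
\]
We have $E\|\nabla\log\ell_0(\mu)\|^2=\pi^2d/\tau^2$. By \eqref{eq:trace}, \eqref{eq:score} and the Cauchy--Schwarz inequality,
\[
E\|\hat\mu-\mu\|^2\ge\Big(\frac{0.99}{1.01\,\pi}\Big)^2\tau^2d\ge0.097\,\tau^2d .
\]
Since $E\|\mu\|^2\le0.131\,\tau^2d$, it follows that $E\|\hat\mu\|^2\le0.034\,\tau^2d$. Consequently,
\[
E\ip{a_t}\mu=E\ip{a_t}{\hat\mu}\le0.19\,\tau\sqrt d,
\qquad
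E\|\mu\|\ge\frac{E\|\mu\|_1}{\sqrt d}\ge0.29\,\tau\sqrt d .
\]
Given the entire past, the mean of $f_t(a)$ is $p\ip a\mu$, because the decoys carry fair signs. The expected regret against $\mu/\|\mu\|$ is therefore
\begin{equation}\label{eq:regret}
E\sum_{t\le n}p\big(\|\mu\|-\ip{a_t}\mu\big)\ge0.1\,N\tau\sqrt d=0.1\,c_1d\sqrt{mN/L}.
\end{equation}

It remains to make the adversary admissible. Let it switch to the zero function forever once some label holds a vector of norm greater than $1$, or once $2N$ signals have occurred. It then uses at most $2JM+6N+1\le C_0LN\le K$ functions, each bounded by $4$ on $\B$.

By Lemma \ref{lem:disguise}(iii) and the Chernoff bound, the switch has probability at most $2JMT^{-8}+e^{-N/3}\le T^{-3}$. The switch only deletes terms from the sum in \eqref{eq:regret}, and each term lies in $[0,2p]$. It therefore lowers the expectation by at most $2NT^{-3}\le1$. The right side of \eqref{eq:regret} is at least $2$ when $C_0$ is large. Dividing all rewards by $4$ proves Proposition \ref{prop:decoy}. \hfill$\square$

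\section{Extensions and Further Discussion}
\subsection{An Unknown Number of Reward Vectors}
The recovery rule does not use $K$. Algorithm 1 uses it only through the bound $U$ on the number of unrecovered times, and that number is observed. One may tune $\eta$ for a guess of $U$, and restart the weights with a doubled guess whenever the count reaches it, keeping the sets $\mathcal C_t$. There are at most $2+\log_2T$ runs, and no guess exceeds $2U$. So the first bound in \eqref{eq:upper} holds without knowledge of $K$, at the cost of a factor $C\log T$.

\subsection{What Remains Open}
The upper bounds hold against adaptive adversaries, and hence against oblivious ones. Propositions \ref{prop:signs} and \ref{prop:learn} use oblivious adversaries, but Proposition \ref{prop:decoy} does not. We have not determined whether an adversary that fixes its $K$ functions in advance can force regret $d^{3/2}\sqrt K$. Also, when $T<d^5$ and $K<d^3$, Theorem \ref{thm:ball} settles the ball but we have not determined the worst action set.

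\subsection{Precision and Computation}
Our upper bounds concern information rather than computation. They rely on exact rewards, as do those of \cite{Shamir,YLS}, and enumerating $\mathcal C_t$ takes time exponential in $d$. The lower bounds allow the decision maker unlimited precision and computation.

\section{Conclusion}
A random perturbation of the action recovers the reward vector even when the possible vectors are unknown, and it fails at most $d+1$ times for each of them. Treating the failures as an ordinary bandit problem adds a regret of order $d\sqrt{\min\{T,dK\}}$, up to logarithmic factors. The decoy construction shows that this cannot be improved when $K\ge d^3$. Together these facts give the worst-case minimax regret for every $K$ over long horizons, and a refinement gives the minimax regret on the ball for all horizons.

\appendices
\section{Proof of Lemma \ref{lem:step}}\label{app:step}
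If $I_t=0$, then almost surely $\psi_t=e^{\eta f_t}\le1+\eta f_t+\eta^2$, and both claims follow.

Let $I_t=1$, and drop $t$ and $u$ from the notation. Since $E_t[\tilde a_t\tilde a_t^\top]=\Sigma_t$ and $|r_t|\le1$,
\[
E_tx=\eta f,\qquad E_tx^2\le b/2,\qquad\int b\,dP_t=2\eta^2(d+1).
\]
Hence $E_t\int\psi\,dP_t\le1+\eta E_tf_t(a_t)+3\eta^2(d+1)$. The first claim follows from $\log z\le z-1$.

For the second claim put $y=x/(1+b)$, so that $\psi=(1+b)(1+y+y^2)$. We have $(1+y+y^2)(1-y+y^2)\ge1$ and $|\eta f|\le1/4$. Thus
\[
E_t\frac1\psi\le\frac1{1+b}\Big(1-\frac{\eta f}{1+b}+\frac b2\Big)
\le\frac{1-\eta f+3b/4}{1+b}\le1-\eta f\le e^{-\eta f}.
\]
\hfill$\square$

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
We use two concentration bounds.

(F1) Let $Y_t\in[0,1]$ be adapted, with $\sum_tY_t\le y$ almost surely. Then $\sum_tE_tY_t\le2(y+x)$ with probability at least $1-e^{-x}$. Indeed, $E_te^{-Y_t}\le e^{-E_tY_t/2}$, so Markov's inequality applies to $\exp\sum_t(\frac12E_tY_t-Y_t)$.

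(F2) (Pinelis \cite[Thm.~3.4]{Pinelis}, in Bernstein form.) Consider a martingale in a Euclidean space, started at zero. Suppose that its increments have norm at most $b$ and that their conditional second moments sum to at most $v$. Then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2v+2br/3))$.

Now let $X_t$ be adapted vectors with $\sum_t\|X_t\|^2\le Q$ almost surely. Apply (F1) to $\|X_t\|^2/Q$ with $x=4L$. Then apply (F2) to $\sum_t(X_t-E_tX_t)$, stopped before $\sum_tE_t\|X_t\|^2$ exceeds $2Q(1+4L)$. With probability at least $1-3e^{-4L}$,
\begin{equation}\label{eq:conc}
\max_n\Big\|\sum_{t\le n}(X_t-E_tX_t)\Big\|\le CL\sqrt Q .
\end{equation}

By Lemma \ref{lem:recover}, $\sum_t\|\hat\theta_t\|^2\le Q$ almost surely. Thus \eqref{eq:conc} applies to each of $\hat\theta_t$, $\ip{x_t}{\hat\theta_t}$ and $\ip{a_t}{\theta_t}$. Note that $E_t\ip{a_t}{\theta_t}=\frac13\ip{x_t}{\theta_t}$. The standard bound for gradient ascent \cite{Zinkevich} gives
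\[
\sum_{t\le n}\ip{x_t}{\hat\theta_t}\ge\|\hat S_n\|-\sqrt Q .
\]
Let $e_t=E_t\hat\theta_t-\theta_t$ be the bias. These facts give both parts of \eqref{eq:local}, with $CL\sqrt Q+\sum_t\|e_t\|$ in place of $\rho$.

If $f_t\in\mathcal C_t$, then $e_t=0$. Otherwise,
\[
E_t\hat\theta_t=\frac{d+2}{\delta_t}\,E\big[y\,\chi_t(\gamma_t+\delta_t\ip y{\theta_t})\big],
\]
where $y$ is uniform on $\B$, so that $Ey=0$ and $Eyy^\top=I/(d+2)$. In Version I this equals $\theta_t$.

In Version II this vector is parallel to $\theta_t$ by symmetry. Subtracting the constant $\chi_t(\gamma_t)$ and using the Lipschitz property shows that its norm is at most $\|\theta_t\|$. Hence $\|e_t\|\le2$. If moreover $\gamma_t\in\mathcal O$, then $\chi_t(\gamma_t+\delta_t\ip y{\theta_t})=\delta_t\ip y{\theta_t}$ unless $|\ip y{\theta_t}|>\kappa$. That event is empty if $\kappa=1$. Otherwise the spherical cap bound gives it probability at most $2e^{-d\kappa^2/2}=2e^{-4L}$. So in this case $\|e_t\|\le4(d+2)e^{-4L}\le1/T$.

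At most $K$ marks add a new offset, and at each time with $\gamma_t\notin\mathcal O$ this happens with probability $1/3$. By (F1), there are at most $6(K+4L)$ such times, with probability at least $1-e^{-4L}$. Hence $\sum_t\|e_t\|\le C(K+L)$ in Version II.

The total failure probability is at most $10e^{-4L}\le T^{-2}$. Finally, $\sqrt Q\le C(\sqrt T+d\sqrt U)$ in Version I and $\sqrt Q\le C(\sqrt T+\sqrt{dLU})$ in Version II. Together with $\|\hat\theta_t\|\le\sqrt Q$, this gives the stated values of $\rho$. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:disguise} and \ref{lem:gaps}}\label{app:decoy}
\begin{proof}[Proof of Lemma \ref{lem:disguise}]
(i) We use induction on time. An announcement without a label is conditionally independent of the decoy vectors and leaves them unchanged. Now suppose that label $k$ is announced with value $r$. If the announcement is genuine, it conditions $g_k$ on $o_k+\ip{a_t}{g_k}=r$ and does not affect the other labels. If it is a disguise, it was generated independently of the decoy vectors, and $g_k$ is redrawn from the same conditional law. The resulting product law is the same in both cases.

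(ii) Let $k$ be at level $j$. Given the entire past, the sub-probability density of a disguise with label $k$ and value $r$ is
\begin{equation}\label{eq:dom}
p\,\varphi(r-\ip{a_t}\mu)\,\frac{q_k(r)}{Mq^{(j)}(r)}\,\mathbf 1\{j(r)=j\}\le\frac{p\,q_k(r)}{q_0M}=\frac{q_k(r)}{8n}.
\end{equation}
Integrating over $r$ proves the claim.

(iii) Let $\epsilon_t$ be the probability that label $k$ has held a vector of norm greater than $1$ by the end of time $t$. A union bound over coordinates gives $\epsilon_0\le2de^{-1/(2ds^2)}\le T^{-8}$. When $q_k\ne0$, averaging the conditional laws used for replacement against $q_k(r)\,dr$ returns $G_k$. By \eqref{eq:dom} and part (i), a replacement at time $t$ therefore creates such a vector with probability at most
\[
\frac{E\,G_k(\|g\|>1)}{8n}\le\frac{\epsilon_{t-1}}{8n}.
\]
Thus $\epsilon_n\le(1+\frac1{8n})^n\epsilon_0\le2T^{-8}$. Now sum over the $JM$ labels.
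\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gaps}]
Partition $[-2,2]$ into intervals of a common length $\Delta$ with $q_0s^2/(2m)\le\Delta\le q_0s^2/m$. Then
\[
M\Delta\ge\frac N{4mdL}\ge\frac{C_0dL}4,\qquad\log\frac{12}\Delta\le CL .
\]
Let $\mathcal G$ be the following event: for every level, every interval $I$ of the partition and every $a\in\B$, at least $M\Delta/64$ labels of that level are never replaced and satisfy $F_k(a)\in I$.

To bound its probability, take a $(\Delta/4)$-net of $\B$ with at most $(12/\Delta)^d$ points. Fix a level, an interval $I$ and a net point $a'$. Let $A$ be the set of labels at this level whose initial decoy satisfies $\|g_k\|\le1$ and has $F_k(a')$ in the open middle half of $I$. For these labels, the initial decoy has $F_k(a)\in I$ whenever $\|a-a'\|\le\Delta/4$.

Labels belong to $A$ independently, each with probability at least $\frac34\cdot\frac\Delta{12}=\frac\Delta{16}$. By the Chernoff bound, $|A|\ge M\Delta/32$ except with probability $e^{-M\Delta/128}$. Condition on the initial decoys, and let $X$ count the replacements of labels in $A$. Lemma \ref{lem:disguise}(ii) gives $E4^X\le(1+\frac{3|A|}{8n})^n\le e^{3|A|/8}$. Hence
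\[
\Pr(X\ge|A|/2)\le e^{3|A|/8}2^{-|A|}\le e^{-|A|/4}.
\]
A union bound now gives, for $C_0$ large,
\[
\Pr(\mathcal G^c)\le2J(12/\Delta)^{d+1}e^{-M\Delta/128}\le1/(2m).
\]

By Markov's inequality, $\Pr(\mathcal G\mid\mathcal H_{t-1})\ge1/2$ with probability at least $1-1/m$. Fix such a record and a level $j$. By Lemma \ref{lem:disguise}(i), every interval $I$ satisfies
\begin{equation}\label{eq:mass}
\frac1M\sum_{k\text{ at level }j}G_k\big(o_k+\ip{a_t}g\in I\big)\ge\frac\Delta{128}.
\end{equation}
Let $\bar q$ be $1/M$ times the sum of $q_k$ over the labels of level $j$ that are not near. Each of these $q_k$ is a Gaussian density with variance greater than $s^2/m$. Thus $\bar q$ is $(m/s^2)$-Lipschitz, and $\bar q\le q^{(j)}$.

If $I$ contains a point where $q^{(j)}<q_0$, then $\bar q\le2q_0=1/256$ throughout $I$. The near labels must then contribute at least $\Delta/256$ to \eqref{eq:mass}. Their total contribution over all intervals is at most $\nu_{t,j}$. Hence these intervals have total length at most $256\,\nu_{t,j}$.
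\end{proof}

\section{Combining the Bounds to Prove Theorems \ref{thm:general} and \ref{thm:ball}}\label{app:combine}
We first deduce from Proposition \ref{prop:decoy} that
\begin{equation}\label{eq:main-lower}
R^*(\B,K,T)\ge cL^{-3}\min\{K,d\sqrt U\}.
\end{equation}
Let $N=\lfloor K/(C_0L)\rfloor$. If $N<C_0L^2$, then $K\le CL^3$ and Proposition \ref{prop:signs} suffices. Otherwise put
\[
d'=\min\big\{d,\lfloor\sqrt{N/C_0}/L\rfloor\big\}\ge1 ,
\]
and let $m\ge1$ be the largest power of two not exceeding $\min\{d',\,T/(4N),\,N/(C_0d'^2L^2)\}$. Apply Proposition \ref{prop:decoy} in dimension $d'$, with rewards that ignore the other coordinates. The regret is at least $cd'\sqrt{mN/L}$. If $d'<d$, then $d'\sqrt{mN}\ge cN/L$. If $d'=d$, then
\[
d\sqrt{mN}\ge c\min\{d\sqrt{dN},\ d\sqrt T,\ N/L\}.
\]
Since $N\ge cK/L$, both cases imply \eqref{eq:main-lower}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
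Inequality \eqref{eq:upper} was proved in Section IV. For $K\ge d$, its first bound gives the upper bound in \eqref{eq:minimax}. For $K<d$ the hypothesis forces $T\ge d^5$. Then $U\le2dK\le2\sqrt{KT}$, and its second bound applies.

For the lower bound, Proposition \ref{prop:signs} supplies the first term. If $K\ge d^3$, then $d\sqrt U\le\sqrt{2d^3K}\le\sqrt2K$, and \eqref{eq:main-lower} supplies the second term. If $K<d^3$ and $T\ge d^5$, then $d^3K\le\min\{d,K\}T$, so the second term is at most $\sqrt2$ times the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
The upper bound follows from Proposition \ref{prop:ball}, with the better of the two versions, and from $R(T)\le2T$. For the lower bound, considering separately $K\ge\sqrt{dU}$ and $K<\sqrt{dU}$ gives
\[
\min\{T,\,d\sqrt U,\,K+\sqrt{dU}\}\le2\max\Big\{\min\{K,d\sqrt U\},\ \min\{T,\sqrt{dU}\}\Big\}.
\]
Now apply \eqref{eq:main-lower} and Propositions \ref{prop:signs} and \ref{prop:learn}.
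\end{proof}

\end{document}
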